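# Sharp pointwise error estimates for Galerkin POD methods for linear elliptic systems with one parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Galerkin proper orthogonal decomposition (POD) for the coercive form $\langle\cdot,\cdot\rangle_V+\mu\langle\cdot,\cdot\rangle_H$, $\mu\in[\mu_a,\mu_b]$. Kahlbacher and Volkwein bounded the mean square error by the sum of the neglected eigenvalues. For continuous POD we prove that this sum bounds the squared energy error at every interior parameter. The factor is explicit, independent of the rank $\ell$, and best possible. At the two endpoints the worst-case factor has exact order $\ell$. For $\mu_a\ge0$ we also determine the best constant in the mean square estimate up to a factor 16. On $[0,\mu_b]$ it grows like $\sqrt{\mu_b}$. For snapshots on an arbitrary grid of width $\Delta\mu$ with trapezoidal weights, the upper bounds hold after adding $O(\Delta\mu^2)$ to the eigenvalue sum. If $\ell^3\Delta\mu$ is small, a relative correction suffices. Examples show that a rank-independent pointwise bound can fail for two parameters and for semi-linear problems.

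**Keywords:** proper orthogonal decomposition, elliptic equations, pointwise error estimates, best constants.

**Mathematics Subject Classification:** 65N15, 65N30, 41A17, 47A63.

## 1. Introduction

A POD space of rank $\ell$ minimizes the mean square distance to a family of solutions $u(\mu)$. The minimum is the sum $\sum_{i>\ell}\lambda_i$ of the neglected eigenvalues. A reduced model, however, is evaluated at individual parameters, and the definition of POD does not prevent the error from concentrating near one of them.

For the form $\langle\cdot,\cdot\rangle_V+\mu\langle\cdot,\cdot\rangle_H$ on $\mathcal I=[\mu_a,\mu_b]$, Kahlbacher and Volkwein [7, Theorem 4.1] proved that the POD Galerkin solution $u^\ell$ satisfies

$$\int_{\mathcal I}\|u(\mu)-u^\ell(\mu)\|_V^2\,d\mu\le C\sum_{i>\ell}\lambda_i .$$

Their Theorems 4.4 and 4.5 are the versions for parameter grids and contain an additional term $\Delta\mu^2$. We show that the average over $\mu$ can be omitted. For the same coercive problem and the same POD basis, the energy norm of the error obeys

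$$\|u(\mu)-u^\ell(\mu)\|_\mu^2\le\frac{2\Gamma}{\pi\sqrt{(\mu-\mu_a)(\mu_b-\mu)}}\sum_{i>\ell}\lambda_i,\qquad \mu_a<\mu<\mu_b .$$

For $\mu_a\ge0$ we have $\Gamma=\sqrt{(1+c_V^2\mu_a)(1+c_V^2\mu_b)}$, where $c_V$ is the embedding constant of $V$ in $H$. As a bound for all such problems and all ranks, the factor cannot be lowered at any $\mu$.

Integration gives $C=2\Gamma$ in the mean square estimate when $\mu_a\geq 0$. On $[0,\mu_b]$, the constant of [7] grows like $\mu_b^2$ and the one from Céa's lemma like $\mu_b$. We prove that the true order is $\sqrt{\mu_b}$. We also transfer the upper bounds to discrete POD with trapezoidal weights. No eigenvalue gap and no bound on mesh ratios is required.

We now comment on related work. The analysis in [7] builds on [9], and exponential convergence of reduced bases with one parameter goes back to [11]. The closest recent paper is that of Hannukainen and Toresen [6], who estimate the error of one-parameter POD in terms of the snapshot set. Their pointwise bound [6, Lemma 3.2] contains an interpolation error and a Lebesgue constant times a singular value of the unweighted snapshot matrix.

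For evolution problems, a pointwise bound by the eigenvalue sum has often been assumed. Koc et al. [8] showed that it fails for general data and holds when difference quotients are added to the snapshots. Difference quotients in a parameter are used in [4]. Without such additions, García-Archilla and Novo [5] bound the squared pointwise error by the power $1-1/(2m)$ of the sum, for data with $m$ derivatives. Here the power is one and the snapshots are unchanged. The main tool is the operator inequality of Proposition 4.2, which to our knowledge is new.

Section 2 states the problem, and Section 3 describes its discretization. The error estimates are proved in Section 4. Section 5 treats more general affine problems. The examples in Section 6 establish sharpness and show the limits of the result.

## 2. The linear elliptic system

Let $V\subset H$ be real separable Hilbert spaces with

$$\|\varphi\|_H\le c_V\|\varphi\|_V\quad\text{for all }\varphi\in V. \tag{1}$$

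Norms and inner products without subscript are those of $V$. Let $\mathcal I=[\mu_a,\mu_b]$ have midpoint $\mu_0$ and half-length $h>0$. We assume

$$\eta=\min\{1,\,1+c_V^2\mu_a\}>0, \tag{2}$$

which is weaker than the corresponding hypothesis in [7]. Put

$$a(\varphi,\phi;\mu)=\langle\varphi,\phi\rangle+\mu\langle\varphi,\phi\rangle_H,\qquad \|\varphi\|_\mu^2=a(\varphi,\varphi;\mu).$$

Since $\eta\|\varphi\|^2\le\|\varphi\|_\mu^2$, every energy estimate below is also an estimate in $V$. For $f\in V'$, let $u(\mu)\in V$ be the unique solution of

$$a(u(\mu),\varphi;\mu)=\langle f,\varphi\rangle_{V',V}\quad\text{for all }\varphi\in V. \tag{3}$$

Define $B$ by $\langle B\varphi,\phi\rangle=\langle\varphi,\phi\rangle_H$, and let $g\in V$ represent $f$. Then $u(\mu)=A_\mu^{-1}g$ with $A_\mu=I+\mu B$. We use only that $B$ is self-adjoint with spectrum in $[0,c_V^2]$. In particular, the embedding need not be compact.

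We set

$$\gamma(t)=\sqrt{(1+\mu_at)(1+\mu_bt)},\qquad \Gamma=\max_{0\le t\le c_V^2}\gamma(t),\qquad \omega(\mu)=\frac1{\pi\sqrt{(\mu-\mu_a)(\mu_b-\mu)}}, \tag{4}$$

with $\omega=\infty$ at the endpoints. Note that $\int_{\mathcal I}\omega\,d\mu=1$. We have $\Gamma=\gamma(c_V^2)$ if $\mu_a\ge0$, and $\Gamma=1$ if $\mu_a=-\mu_b$.

The letters $c$ and $C$ denote positive constants that depend only on $\mu_a,\mu_b,c_V$. By the spectral theorem, $T_\mu=A_\mu^{-1}\gamma(B)$ is self-adjoint and

$$cI\le T_\mu\le\Gamma A_\mu^{-1}\le CI\quad\text{for }\mu\in\mathcal I. \tag{5}$$

## 3. The POD Galerkin approximation

### 3.1. Continuous and discrete POD spaces

Fix $1\le\ell<\dim V$. The operator

$$\mathcal Rz=\int_{\mathcal I}\langle z,u(\nu)\rangle\,u(\nu)\,d\nu$$

is non-negative and of trace class. Let $\lambda_1\ge\lambda_2\ge\dots$ be its eigenvalues, with orthonormal eigenvectors $\psi_i$. We write

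$$V^\ell=\operatorname{span}\{\psi_1,\dots,\psi_\ell\},\qquad \Lambda_\ell=\sum_{i>\ell}\lambda_i .$$

For a grid $\mu_a=\mu_1<\dots<\mu_n=\mu_b$ with largest step $\Delta\mu$, let $\alpha_j$ be the trapezoidal weights. They satisfy

$$\Big|\int_{\mathcal I}\phi\,d\mu-\sum_{j=1}^n\alpha_j\phi(\mu_j)\Big|\le C\Delta\mu^2\max_{\mathcal I}|\phi''|\quad\text{for }\phi\in C^2(\mathcal I). \tag{6}$$

The operator $\mathcal R^nz=\sum_j\alpha_j\langle z,u(\mu_j)\rangle u(\mu_j)$ defines $V^{\ell,n}$ and $\Lambda_\ell^n$ in the same way. The number $\Lambda_\ell^n$ is the minimum of $\sum_j\alpha_j\operatorname{dist}(u(\mu_j),W)^2$ over all subspaces $W$ of dimension $\ell$; see [7, Section 3].

The usual POD error formula has the following version for oblique projections.

**Lemma 3.1.** *If $\Pi$ is a bounded projection with range $(V^\ell)^\perp$, then $\int_{\mathcal I}\langle\Pi u,u\rangle\,d\nu=\Lambda_\ell$. If its range is $(V^{\ell,n})^\perp$, then $\sum_j\alpha_j\langle\Pi u(\mu_j),u(\mu_j)\rangle=\Lambda_\ell^n$.*

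**Proof.** The integral equals $\operatorname{tr}(\Pi\mathcal R)=\sum_i\lambda_i\langle\Pi\psi_i,\psi_i\rangle$. The last inner product is $0$ for $i\le\ell$ and $1$ for $i>\ell$. The same argument applies to $\mathcal R^n$. ■

### 3.2. The Galerkin scheme

For a subspace $W\subset V$ of dimension $\ell$, let $u_W(\mu)\in W$ solve

$$a(u_W(\mu),\psi;\mu)=\langle f,\psi\rangle_{V',V}\quad\text{for all }\psi\in W. \tag{7}$$

We write $u^\ell$ if $W=V^\ell$, and $u^{\ell,n}$ if $W=V^{\ell,n}$. Let $Q_W$ be the orthogonal projection onto $W^\perp$, and put

$$\varrho_W=Q_Wu,\qquad r_W=g-A_\mu u_W,\qquad E_W=\|u-u_W\|_\mu^2,\qquad m_W=\max_{\mathcal I}\|\varrho_W\|.$$

Since $r_W=A_\mu(u-u_W)$ is orthogonal to $W$,

$$E_W=\langle A_\mu^{-1}r_W,r_W\rangle=\langle\varrho_W,r_W\rangle,\qquad \varrho_W=Q_WA_\mu^{-1}r_W. \tag{8}$$

Consequently, on $\mathcal I$,

$$c\|\varrho_W\|\le\|r_W\|\le C\|\varrho_W\|,\qquad c\|\varrho_W\|^2\le E_W\le C\|\varrho_W\|^2. \tag{9}$$

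## 4. Pointwise POD error estimates

### 4.1. An inequality for the operator $\mathcal R$

We compare a single solution with $\mathcal R$ by means of a scalar identity. The use of positive definite hyperbolic kernels to prove operator inequalities is familiar from [1]. The idea of completing a square to a non-oscillating sum of squares comes from Nicholson-type formulas [3].

**Lemma 4.1.** *Let $\sigma(s)=s/\sinh s$. For $s,t$ in the strip $\mathbb S=\{|\operatorname{Im}s|<\pi/2\}$,*

$$\begin{aligned}&\frac{\operatorname{sech}s+\operatorname{sech}t}{\pi}\int_{\mathbb R}\operatorname{sech}(\xi+s)\operatorname{sech}(\xi+t)\,d\xi\\&\qquad=\Big(1+\frac{4st}{\pi^2}\Big)\operatorname{sech}s\operatorname{sech}t+\frac4{\pi^3}\int_{\mathbb R}\sigma(\xi+s)\,\sigma(\xi+t)\operatorname{sech}\xi\,d\xi .\end{aligned} \tag{10}$$

**Proof.** Both sides are holomorphic in $\mathbb S^2$, so we may take $s\ne t$ real. The integrand on the left is $(\tanh(\xi+s)-\tanh(\xi+t))/\sinh(s-t)$, and its integral is $2\sigma(s-t)$.

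Denote the integral on the right by $J$, and put

$$p(\xi)=(\xi+s)(\xi+t)-\frac{i\pi}2(2\xi+s+t),\qquad q(\xi)=\sinh(\xi+s)\sinh(\xi+t)\cosh\xi .$$

Then $q(\xi+i\pi)=-q(\xi)$ and $p(\xi)+p(\xi+i\pi)=2(\xi+s)(\xi+t)$. Hence the principal value integral of $p/q$ around the strip $0<\operatorname{Im}\xi<\pi$ is $2J$. The integrand decays exponentially at both ends of this strip.

The only interior pole is $i\pi/2$, with residue $i(st+\pi^2/4)\operatorname{sech}s\operatorname{sech}t$. The boundary poles $-s$ and $-s+i\pi$ are simple, and each has residue $-\frac{i\pi}2\sigma(s-t)\operatorname{sech}s$. The same holds with $s$ and $t$ exchanged. Counting the four boundary residues with weight one half, we obtain

$$2J=-2\pi\Big(st+\frac{\pi^2}4\Big)\operatorname{sech}s\operatorname{sech}t+\pi^2\sigma(s-t)(\operatorname{sech}s+\operatorname{sech}t).$$

Multiplication by $2/\pi^3$ gives (10). ■

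The next statement is given in the generality needed in Section 5.

**Proposition 4.2.** *Let $A_\mu$ be any bounded operators on $V$ that depend affinely on $\mu$ and are invertible for all $\mu\in\mathcal I$. Let $u(\mu)=A_\mu^{-1}g$, and define $\mathcal R$ as above. Using the principal square root, put*

$$G=A_{\mu_a}\big(A_{\mu_a}^{-1}A_{\mu_b}\big)^{1/2},\qquad T_\mu=A_\mu^{-1}G .$$

*Then*

$$\langle u(\mu),z\rangle^2\le2\,\omega(\mu)\,\langle T_\mu\mathcal Rz,z\rangle\quad\text{for all }z\in V,\ \mu_a<\mu<\mu_b. \tag{11}$$

For problem (3) we have $G=\gamma(B)$, so $T_\mu$ is the operator in (5).

**Proof.** Let $M=A_{\mu_a}^{-1}A_{\mu_b}$. For $t\ge0$ we have $M+tI=(1+t)A_{\mu_a}^{-1}A_\nu$ with some $\nu\in\mathcal I$. Thus the spectrum of $M$ avoids $(-\infty,0]$, and $Z=\frac12\log M$ is a real bounded operator with spectrum in $\mathbb S$.

Substitute $\nu=\mu_0+h\tanh\xi$. Then

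$$A_\nu=\frac{e^{-\xi}A_{\mu_a}+e^{\xi}A_{\mu_b}}{2\cosh\xi}=\frac{G\cosh(\xi+Z)}{\cosh\xi}.$$

With $g_0=G^{-1}g$ this yields

$$T_\nu=\cosh\xi\,\operatorname{sech}(\xi+Z),\qquad u(\nu)=T_\nu g_0,\qquad d\nu=\frac{h\,d\xi}{\cosh^2\xi},\qquad\omega(\nu)=\frac{\cosh\xi}{\pi h}. \tag{12}$$

Let $\xi_0$ correspond to $\mu$. Put $Y=\xi_0+Z$ and $U(\xi)=\operatorname{sech}(\xi+Y)g_0$. By (12) and a translation in $\xi$,

$$\mathcal Rz=h\int_{\mathbb R}\langle U(\xi),z\rangle\,U(\xi)\,d\xi .$$

For $\phi$ holomorphic in $\mathbb S$ define

$$L\phi=\langle\phi(Y)g_0,z\rangle=\frac1{2\pi i}\oint\phi(s)\,\langle(s-Y)^{-1}g_0,z\rangle\,ds .$$

Here the contour lies in $\mathbb S$ and surrounds the spectrum of $Y$, and the inner product is extended bilinearly. The number $L\phi$ is real if $\phi$ is real on $\mathbb R$.

Apply $L$ to (10) in each of the variables $s$ and $t$. The integrals over $\xi$ converge uniformly for $s,t$ on the contour, so they commute with $L$. The right-hand side becomes $\langle U(0),z\rangle^2$ plus a square plus an integral of squares. Therefore

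$$\langle U(0),z\rangle^2\le\frac2\pi\int_{\mathbb R}\langle\operatorname{sech}(Y)U(\xi),z\rangle\langle U(\xi),z\rangle\,d\xi=\frac{2\langle T_\mu\mathcal Rz,z\rangle}{\pi h\cosh\xi_0}.$$

Since $u(\mu)=\cosh\xi_0\,U(0)$, this is (11). ■

### 4.2. Continuous POD

Near the endpoints we need an inverse inequality. Its proof is the classical Blaschke product argument for rational functions [14]. Polynomial inverse inequalities were applied to reduced basis errors in [2].

For a constant $c_0>0$ let $\tau=1-c_0/\ell$, and let $\mathcal E_\ell$ be the filled ellipse consisting of the points

$$z=\mu_0+\tfrac h2(w+w^{-1}),\qquad\tau\le|w|\le1 .$$

**Lemma 4.3.** *Suppose that (2) holds, and that $c_0$ is sufficiently small in terms of $\mu_a,\mu_b,c_V$. For every subspace $W$ of dimension $\ell$, the functions $\varrho_W$ and $r_W$ are holomorphic near $\mathcal E_\ell$ and bounded on $\mathcal E_\ell$ by $Cm_W$. Moreover,*

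$$\|\varrho_W^{(k)}(\mu)\|+\|r_W^{(k)}(\mu)\|\le C\ell^{2k}m_W\quad\text{for }\mu\in\mathcal I,\ k=0,1,2. \tag{13}$$

**Proof.** For small $c_0$ we have $|1+zt|\ge\eta/2$ for all $z\in\mathcal E_\ell$ and $t\in[0,c_V^2]$. This gives holomorphy and $\|A_z^{-1}\|\le C$.

Let $t_1,\dots,t_\ell\in[0,c_V^2]$ be the eigenvalues of the compression of $B$ to $W$. By Cramer's rule, $r_W(z)\prod_i(1+zt_i)$ is a vector-valued polynomial of degree at most $\ell$. By (2) we can write

$$1+zt_i=d_i(1+b_iw)(1+b_i/w),\qquad d_i>0,\quad0\le b_i\le1-c .$$

Hence

$$r_W(z(w))\prod_{i=1}^\ell\frac{w+b_i}{1+b_iw}$$

extends holomorphically to $|w|\le1$. By (9) it is bounded by $Cm_W$ on the unit circle, and so in the disc.

For small $c_0$, each factor of the product has modulus at least $1-1/(2\ell)$ on $\tau\le|w|\le1$. Thus $\|r_W\|\le Cm_W$ on $\mathcal E_\ell$. The identity $\varrho_W=Q_WA_z^{-1}r_W$ gives the same bound for $\varrho_W$. Finally, $\operatorname{dist}(\mathcal I,\partial\mathcal E_\ell)\ge c\ell^{-2}$, so (13) follows from Cauchy's estimate. ■

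We now estimate the Galerkin error for an arbitrary $W$ of dimension $\ell$. By (5), the compression of $T_\mu$ to $W^\perp$ is invertible. Put

$$S_\mu=\big(Q_WT_\mu|_{W^\perp}\big)^{-1}Q_W,\qquad\Pi_\mu=S_\mu T_\mu .$$

The operator $S_\mu$ is self-adjoint and non-negative. The operator $\Pi_\mu$ is a projection with range $W^\perp$ and kernel $T_\mu^{-1}W$. Both have norm at most $C$. In particular,

$$\Theta_W=\sup_{\mu_a<\mu<\mu_b}\int_{\mathcal I}\langle\Pi_\mu u(\nu),u(\nu)\rangle\,d\nu$$

is finite.

**Proposition 4.4.** *Suppose that (2) holds. For every subspace $W$ of dimension $\ell$,*

$$E_W(\mu)\le\min\{2\Gamma\omega(\mu),\,C\ell\}\,\Theta_W\quad\text{for }\mu\in\mathcal I,\qquad m_W^2\le C\ell\,\Theta_W. \tag{14}$$

**Proof.** Let $\mu$ be interior. We use (8), the Cauchy–Schwarz inequality for the compression of $T_\mu$, and (5):

$$E_W^2=\langle\varrho_W,r_W\rangle^2\le\langle S_\mu u,u\rangle\,\langle T_\mu r_W,r_W\rangle\le\Gamma\,\langle S_\mu u,u\rangle\,E_W .$$

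Next apply (11) to $z_j=S_\mu^{1/2}\varphi_j$, where $\{\varphi_j\}$ is an orthonormal basis of $V$, and sum over $j$. Parseval's identity gives

$$\begin{aligned}\langle S_\mu u(\mu),u(\mu)\rangle&\le2\omega(\mu)\int_{\mathcal I}\sum_j\langle T_\mu u(\nu),z_j\rangle\langle u(\nu),z_j\rangle\,d\nu\\&=2\omega(\mu)\int_{\mathcal I}\langle\Pi_\mu u(\nu),u(\nu)\rangle\,d\nu .\end{aligned}$$

Hence $E_W(\mu)\le2\Gamma\omega(\mu)\Theta_W$.

By (13) with $k=1$, there is a point at distance at least $c\ell^{-2}$ from both endpoints at which $\|\varrho_W\|\ge m_W/2$. At that point $\omega\le C\ell$. Using (9) we obtain first $m_W^2\le C\ell\Theta_W$, and then $E_W\le C\ell\Theta_W$ on all of $\mathcal I$. ■

For $W=V^\ell$, Lemma 3.1 gives $\Theta_W=\Lambda_\ell$. This proves the main result.

**Theorem 4.5.** *Suppose that (2) holds. Let $u$ solve (3), and let $u^\ell$ solve (7) with $W=V^\ell$. Then*

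$$\|u(\mu)-u^\ell(\mu)\|_\mu^2\le\min\{2\Gamma\omega(\mu),\,C\ell\}\sum_{i>\ell}\lambda_i\quad\text{for all }\mu\in\mathcal I, \tag{15}$$

*where $C$ depends only on $\mu_a,\mu_b,c_V$. In particular,*

$$\eta\int_{\mathcal I}\|u-u^\ell\|_V^2\,d\mu\le\int_{\mathcal I}\|u-u^\ell\|_\mu^2\,d\mu\le2\Gamma\sum_{i>\ell}\lambda_i. \tag{16}$$

**Remark 4.6.** On $\mathcal I=[0,\mu_b]$, the proof of [7, Theorem 4.1] gives the constant $2(1+c_V^4\mu_b^2)$. Céa's lemma in the energy norm gives $1+c_V^2\mu_b$, and (16) gives $2\sqrt{1+c_V^2\mu_b}$.

The model problem of [6] corresponds to $\mathcal I=[-1,1]$ and $0\le B\le(1-r)I$ with $0<r<1$. There $\Gamma=1$, so the factor $2\omega(\mu)$ in (15) does not deteriorate as the coercivity constant $r$ tends to zero. ◊

### 4.3. Discrete POD

As in [7], let $\mu_a=\bar\mu_1<\dots<\bar\mu_m=\mu_b$ be a second grid, with largest step $\Delta\bar\mu$ and trapezoidal weights $\beta_k$. We assume no relation between the two grids.

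The derivatives of $u$ and $u_W$ up to order two are bounded by $C\|f\|_{V'}$, uniformly in $W$. Together with (8), (13) and (14), this gives

$$|E_W''|+\big|(\|\varrho_W\|^2)''\big|\le C\min\{\|f\|_{V'}^2,\ \ell^5\Theta_W\}\quad\text{on }\mathcal I. \tag{17}$$

The minimizing property of $\Lambda_\ell^n$, combined with (6) and (17) for $W=V^\ell$, yields

$$\Lambda_\ell^n\le\sum_j\alpha_j\|\varrho_{V^\ell}(\mu_j)\|^2\le\Lambda_\ell+C\Delta\mu^2\min\{\|f\|_{V'}^2,\ \ell^5\Lambda_\ell\}. \tag{18}$$

Similarly, (6) on the second grid, (14) and (17) give

$$\sum_k\beta_kE_W(\bar\mu_k)\le2\Gamma\Theta_W+C\Delta\bar\mu^2\min\{\|f\|_{V'}^2,\ \ell^5\Theta_W\}. \tag{19}$$

**Theorem 4.7.** *Suppose that (2) holds. For any two grids as above, with trapezoidal weights, and for all $\mu\in\mathcal I$,*

$$\|u(\mu)-u^{\ell,n}(\mu)\|_\mu^2\le\min\{2\Gamma\omega(\mu),\,C\ell\}\big(\Lambda_\ell^n+C\|f\|_{V'}^2\Delta\mu^2\big),$$

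$$\sum_{k=1}^m\beta_k\|u(\bar\mu_k)-u^{\ell,n}(\bar\mu_k)\|_{\bar\mu_k}^2\le2\Gamma\Lambda_\ell^n+C\|f\|_{V'}^2\big(\Delta\mu^2+\Delta\bar\mu^2\big).$$

*Both estimates also hold with $\Lambda_\ell$ in place of $\Lambda_\ell^n$.*

**Proof.** Let $W=V^{\ell,n}$ and $\phi_\mu(\nu)=\langle\Pi_\mu u(\nu),u(\nu)\rangle$. By Lemma 3.1, the trapezoidal sum of $\phi_\mu$ is $\Lambda_\ell^n$. Hence (6) gives

$$\Theta_W\le\Lambda_\ell^n+C\Delta\mu^2\sup_{\mu,\nu}|\phi_\mu''(\nu)|. \tag{20}$$

Since $|\phi_\mu''|\le C\|f\|_{V'}^2$, the claims follow from (14), (18) and (19). ■

Under the grid conditions used for [7, Theorem 4.5] one has $\Delta\bar\mu=O(\Delta\mu)$. Theorem 4.7 therefore contains that result, without its assumption $\lambda_\ell\ne\lambda_{\ell+1}$.

The term $\Delta\mu^2$ can be much larger than $\Lambda_\ell$. The next theorem removes it under a condition that does not involve the eigenvalues.

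**Theorem 4.8.** *Suppose that (2) holds. There are $c,C>0$, depending only on $\mu_a,\mu_b,c_V$, such that for trapezoidal weights and $\ell^3\Delta\mu\le c$,*

$$\|u(\mu)-u^{\ell,n}(\mu)\|_\mu^2\le\min\{2\Gamma\omega(\mu),\,C\ell\}\big(1+C\ell^6\Delta\mu^2\big)\Lambda_\ell^n\quad\text{for all }\mu\in\mathcal I,$$

$$\sum_{k=1}^m\beta_k\|u(\bar\mu_k)-u^{\ell,n}(\bar\mu_k)\|_{\bar\mu_k}^2\le2\Gamma\big(1+C\ell^6\Delta\mu^2+C\ell^5\Delta\bar\mu^2\big)\Lambda_\ell^n .$$

*Both estimates also hold with $\Lambda_\ell$ in place of $\Lambda_\ell^n$.*

**Proof.** Let $W=V^{\ell,n}$, fix an interior $\mu$, and put $W'=T_\mu^{-1}W=\ker\Pi_\mu$. We first show that $m_{W'}\le C\ell\,m_W$.

Let $D(z)=\sqrt{(z-\mu_a)(z-\mu_b)}$ be the branch that is holomorphic off $\mathcal I$ and behaves like $z$ at infinity. For $\nu\in\mathcal I$ we claim that

$$T_\mu u(\nu)=\frac1{2\pi i}\oint_{\partial\mathcal E_\ell}\frac{D(z)}{(z-\mu)(z-\nu)}\,u(z)\,dz. \tag{21}$$

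By the spectral theorem it suffices to check this for $u(z)=(1+zt)^{-1}$ with $0<t\le c_V^2$; the case $t=0$ follows by continuity. The integrand is then $O(z^{-2})$ at infinity. Its only pole outside the contour is $-1/t$, where the residue is $-\gamma(t)/((1+\mu t)(1+\nu t))$. This proves (21).

On the contour we have $|w|=\tau$ and $|dz|=|D(z)|\,d\arg w$. For $\nu=\mu_0+h\cos\theta$,

$$\frac{D(z)}{z-\nu}=\frac{1-w^2}{1-2w\cos\theta+w^2}=1+2\sum_{k\ge1}w^k\cos k\theta .$$

The mean square of this function on $|w|=\tau$ is at most $1+4\sum_k\tau^{2k}\le C\ell$. The same holds with $\mu$ in place of $\nu$. Now apply $Q_W$ to (21). Lemma 4.3 and the Cauchy–Schwarz inequality give $\|Q_WT_\mu u(\nu)\|\le C\ell\,m_W$. Since $u-\Pi_\mu u\in W'$, we conclude that

$$m_{W'}\le\max_\nu\|\Pi_\mu u(\nu)\|\le C\ell\,m_W .$$

The projection $\Pi_\mu$ annihilates $W'$ and has range $W^\perp$, so $\phi_\mu=\langle\Pi_\mu\varrho_{W'},\varrho_W\rangle$. Applying (13) to both $W$ and $W'$, and then (14), we find

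$$|\phi_\mu''|\le C\ell^4m_{W'}m_W\le C\ell^5m_W^2\le C\ell^6\Theta_W .$$

Thus (20) becomes $\Theta_W\le\Lambda_\ell^n+C\ell^6\Delta\mu^2\Theta_W$. For small $\ell^3\Delta\mu$ the last term can be absorbed, and $\Theta_W\le(1+C\ell^6\Delta\mu^2)\Lambda_\ell^n$. The claims follow from (14), (18) and (19). ■

## 5. Continuous POD for general affine problems

Let $a(\varphi,\phi;\mu)=\langle A_\mu\varphi,\phi\rangle$ now be any bounded bilinear form that is affine in $\mu$, with $A_\mu$ invertible for all $\mu\in\mathcal I$. The right-hand side $f$ remains independent of $\mu$. Let $G$ and $T_\mu$ be as in Proposition 4.2.

**Theorem 5.1.** *Under these assumptions, the following hold for $\mu_a<\mu<\mu_b$.*

(i) *The continuous POD space satisfies*

$$\operatorname{dist}(u(\mu),V^\ell)^2\le2\,\|T_\mu\|\,\omega(\mu)\sum_{i>\ell}\lambda_i .$$

*If $a(\cdot,\cdot;\mu)$ is coercive with constant $\eta_\mu$, then $\|u(\mu)-u^\ell(\mu)\|^2$ obeys the same bound multiplied by $\|A_\mu\|^2/\eta_\mu^2$.*

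(ii) *Suppose that the form is symmetric and coercive on $\mathcal I$. Then $\langle G\cdot,\cdot\rangle$ is an equivalent inner product. If the POD basis and its eigenvalues are computed in this inner product, then*

$$\|u(\mu)-u^\ell(\mu)\|_\mu^2\le2\,\omega(\mu)\sum_{i>\ell}\lambda_i,\qquad\int_{\mathcal I}\|u-u^\ell\|_\mu^2\,d\mu\le2\sum_{i>\ell}\lambda_i .$$

**Proof.** (i) Sum (11) over an orthonormal basis of $(V^\ell)^\perp$ consisting of eigenvectors of $\mathcal R$. The second claim is Céa's lemma.

(ii) We have

$$G=A_{\mu_a}^{1/2}\big(A_{\mu_a}^{-1/2}A_{\mu_b}A_{\mu_a}^{-1/2}\big)^{1/2}A_{\mu_a}^{1/2}.$$

This is the geometric mean [12] of the two endpoint operators, and it is self-adjoint and positive definite. In the new inner product the form is represented by $\tilde A_\mu=G^{-1}A_\mu$. For this family, Proposition 4.2 has $\tilde G=I$ and $\tilde T_\mu=\tilde A_\mu^{-1}$.

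The first part of the proof of Proposition 4.4 uses only (11) and the fact that $T_\mu$ is self-adjoint, positive definite and at most $\Gamma A_\mu^{-1}$. It therefore applies with $\Gamma=1$, and Lemma 3.1 completes the proof. ■

**Remark 5.2.** Part (i) covers the convection-diffusion equation of [7, Section 6] with a fixed velocity field, on any interval of reaction coefficients where it is coercive. The factors in part (ii) are independent of the continuity and coercivity constants. ◊

## 6. Examples

### 6.1. Sharpness of the constants

We return to problem (3) and continuous POD.

**Theorem 6.1.** *Fix $\mathcal I$ and $c_V$ satisfying (2). Let the suprema below range over all $V,H,f$ satisfying (1) and all $\ell$ with $\Lambda_\ell>0$.*

(i) *For every $\mu_a<\mu<\mu_b$,*

$$\sup\ \Lambda_\ell^{-1}\|u(\mu)-u^\ell(\mu)\|_\mu^2=2\Gamma\omega(\mu).$$

*At either endpoint, the supremum with $\ell$ held fixed is at least $(2\ell+1)/(\mu_b-\mu_a)$.*

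(ii) $\displaystyle\Gamma\le\sup\ \Lambda_\ell^{-1}\int_{\mathcal I}\|u-u^\ell\|_\mu^2\,d\mu\le2\Gamma$.

(iii) *If $\mu_a\ge0$, then* $\displaystyle\frac\Gamma8\le\sup\ \Lambda_\ell^{-1}\int_{\mathcal I}\|u-u^\ell\|_V^2\,d\mu\le2\Gamma$.

We use classical facts about the orthonormal Legendre polynomials $p_j$ on $[-1,1]$; see [13, Chapters IV, VII and VIII]. First, $p_j(\pm1)^2=j+\frac12$, and $\sqrt{\sin\theta}\,p_j(\cos\theta)$ is bounded uniformly in $j$ and $\theta$. Second,

$$\sqrt{\sin\theta}\,p_j(\cos\theta)=\sqrt{2/\pi}\,\cos\big((j+\tfrac12)\theta-\tfrac\pi4\big)+o(1)\quad\text{for }0<\theta<\pi. \tag{22}$$

By dominated convergence and the Riemann–Lebesgue lemma, it follows for continuous $\phi$ that

$$\lim_{\ell\to\infty}\int_{-1}^1\phi\,p_{\ell+i}\,p_{\ell+j}\,dy=\frac1\pi\int_0^\pi\phi(\cos\theta)\cos((i-j)\theta)\,d\theta. \tag{23}$$

Third, for $y_0>1$ the coefficients in $(y_0-y)^{-1}=\sum_jq_jp_j(y)$ are positive and satisfy $q_{j+1}/q_j\to y_0-\sqrt{y_0^2-1}$.

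**Proof of Theorem 6.1.** The upper bounds are contained in Theorem 4.5.

*Step 1: a family of problems.* Choose distinct $t_0,\dots,t_\ell\in(0,c_V^2)$. Let $V=H=\mathbb R^{\ell+1}$, with the Euclidean norm on $V$ and $\|\varphi\|_H^2=\sum_it_i\varphi_i^2$. The components of $u$ are $f_ik_i$, where $k_i(\mu)=(1+\mu t_i)^{-1}$. We take all $f_i\ne0$ and write

$$\lambda=\lambda_{\ell+1}=\Lambda_\ell,\qquad\psi=\psi_{\ell+1},\qquad v=\lambda^{-1/2}\langle u,\psi\rangle .$$

The residual is a multiple of $\psi$, and $\langle u-u^\ell,\psi\rangle=\langle u,\psi\rangle$. Therefore

$$\frac{\|u-u^\ell\|_\mu^2}{\lambda}=\frac{v^2}{\langle A_\mu^{-1}\psi,\psi\rangle},\qquad\frac{\|u-u^\ell\|_V^2}{\lambda}=v^2\,\frac{\|A_\mu^{-1}\psi\|^2}{\langle A_\mu^{-1}\psi,\psi\rangle^2}. \tag{24}$$

Let $X=\operatorname{span}\{k_i\}\subset L^2(\mathcal I)$, with inner product $(\cdot,\cdot)$. On $X$, the operator $\sum_if_i^2\,k_i\otimes k_i$ has the same eigenvalues as $\mathcal R$, and $v$ is a unit eigenvector for $\lambda$. Let $\{\tilde k_i\}$ be the dual basis of $\{k_i\}$ in $X$, and let $\hat k_i=\tilde k_i/\|\tilde k_i\|_{L^2}$. The inverse operator is

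$$\sum_id_i\,\hat k_i\otimes\hat k_i,\qquad d_i=f_i^{-2}\|\tilde k_i\|_{L^2}^2. \tag{25}$$

Its largest eigenvalue is $1/\lambda$, with eigenvector $v$. The numbers $d_i>0$ can be prescribed by the choice of $f$. The square of the $i$th component of $\psi$ equals $\lambda d_i(v,\hat k_i)^2$.

Fix $t\in(0,c_V^2)$. For $\mu=\mu_0+h\tanh\xi$ put

$$y(\mu)=\tanh\Big(\xi+\frac12\log\frac{1+\mu_bt}{1+\mu_at}\Big).$$

This is the increasing Möbius map of $\mathcal I$ onto $[-1,1]$ with pole $-1/t$. It satisfies

$$y'=\frac{\gamma(t)^2}{h(1+\mu t)^2},\qquad\frac{y'}{\pi\sqrt{1-y^2}}=\frac{\gamma(t)\,\omega(\mu)}{1+\mu t}. \tag{26}$$

We identify $L^2(-1,1)$ with $L^2(\mathcal I)$ through the isometry $\phi\mapsto\sqrt{y'}\,\phi\circ y$. Suppose that $j+1$ of the $t_i$ tend to $t$. The divided differences of the corresponding $k_i$ converge uniformly to $(-\mu)^k(1+\mu t)^{-k-1}$, $0\le k\le j$. Hence their span converges to the space $\mathbb P_j$ of polynomials in $y$ of degree at most $j$.

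*Step 2: proof of (i) and (ii).* Take $d_i=1$ and let all $t_i\to t$. Then $X\to\mathbb P_\ell$, and the span of any $\ell$ of the $k_i$ tends to $\mathbb P_{\ell-1}$. Thus every $\hat k_i$, and therefore $v$, tends to $p_\ell$ up to sign. The convergence is uniform, because the divided differences converge uniformly to a basis. By (24),

$$\lambda^{-1}\|u-u^\ell\|_\mu^2\to(1+\mu t)\,y'\,p_\ell(y)^2\quad\text{uniformly on }\mathcal I. \tag{27}$$

For fixed interior $\mu$, the angle $\theta=\arccos y(\mu)$ is continuous and strictly monotone in $t$. We can therefore choose $t$ such that $\theta/\pi$ is irrational and $\gamma(t)$ is arbitrarily close to $\Gamma$. By (22) and (26), the upper limit of the right-hand side of (27) as $\ell\to\infty$ is then $2\gamma(t)\omega(\mu)$.

At an endpoint, the right-hand side of (27) tends to $(\ell+\frac12)/h$ as $t\to0$. This proves (i). By (23) and (26), its integral over $\mathcal I$ tends to $\gamma(t)$ as $\ell\to\infty$. This proves (ii).

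*Step 3: proof of (iii).* Fix $t_0\in(0,t)$ and $d_0=d>0$. Take $d_1=\dots=d_\ell=1/\ell$ and let $t_1,\dots,t_\ell\to t$. Under our identification, $k_0$ is a multiple of $(y_0-y)^{-1}$, where $y_0=y(-1/t_0)>1$.

The operator (25) tends to $\chi_1\otimes\chi_1+d\,\chi_2\otimes\chi_2$. Here $\chi_1,\chi_2$ are unit vectors in $\mathbb P_{\ell-1}+\mathbb Rk_0$ with

$$\chi_1\perp\mathbb P_{\ell-2}+\mathbb Rk_0,\qquad\chi_2\perp\mathbb P_{\ell-1}.$$

Both lie in the plane spanned by $p_{\ell-1}$ and $\sum_{j\ge0}(q_{\ell-1+j}/q_{\ell-1})\,p_{\ell-1+j}$.

Represent a function $\sum_{j\ge0}s_jp_{\ell-1+j}$ by the power series $\sum_js_jw^j$, and let $\ell\to\infty$. With $b=y_0-\sqrt{y_0^2-1}\in(0,1)$, the two spanning vectors tend to $1$ and $(1-bw)^{-1}$ in the norm of square summable coefficients. Hence, with suitable signs,

$$\chi_1\to\frac{w-b}{1-bw},\qquad\chi_2\to\frac{\sqrt{1-b^2}\;w}{1-bw}.$$

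We keep the same letters for the limits. Their inner product is $\sqrt{1-b^2}>0$. The largest eigenvalue of the limit operator is therefore simple, so $\lambda$ and, up to sign, $v$ converge in the iterated limit. Moreover, $v=c_1\chi_1+c_2\chi_2$ with $c_1,c_2>0$. Put $c_3=(v,\chi_1)=c_1+c_2\sqrt{1-b^2}$. Then

$$v(w)=\frac{c_3w-c_1b}{1-bw}.$$

Let $\varepsilon=\lambda d\,(v,\chi_2)^2$ be the limit of the squared zeroth component of $\psi$. The eigenvalue equation gives $c_1=\lambda c_3$, so $1-\varepsilon=\lambda c_3^2=c_1c_3$. The number $\varepsilon$ depends continuously on $d$. Since $\lambda\le\min\{1,1/d\}$, it tends to $0$ as $d\to0$ and to $1$ as $d\to\infty$. It thus takes every value in $(0,1)$.

For $|w|=1$,

$$|c_3w-c_1b|^2-c_1c_3|1-bw|^2=(c_3-c_1)(c_3-c_1b^2)\ge0 .$$

Hence $|v(w)|^2\ge1-\varepsilon$ on the unit circle. By (23), the measures $v^2\,dy$ converge weakly to $|v(e^{i\theta})|^2\,d\theta/\pi$, where $y=\cos\theta$. Write $x=1+\mu t$ and $x_0=1+\mu t_0$. By (24) and (26), the supremum in (iii) is at least

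$$(1-\varepsilon)\int_{\mathcal I}\frac{\gamma(t)\,\omega(\mu)}{x}\cdot\frac{(1-\varepsilon)x^{-2}+\varepsilon x_0^{-2}}{\big((1-\varepsilon)x^{-1}+\varepsilon x_0^{-1}\big)^2}\,d\mu .$$

Choose $\varepsilon=1/(1+x_b)$ with $x_b=1+c_V^2\mu_b$, and let $t_0\to0$ and $t\to c_V^2$. Dropping the first term of the numerator leaves

$$\Gamma\int_{\mathcal I}\frac{x_bx}{(x_b+x)^2}\,\omega\,d\mu\ge\frac\Gamma{4x_b}\int_{\mathcal I}x\,\omega\,d\mu=\Gamma\,\frac{1+c_V^2\mu_0}{4x_b}\ge\frac\Gamma8 .\qquad■$$

**Remark 6.2.** In the limit (27), estimate (15) gives $\sqrt{1-y^2}\,p_\ell(y)^2\le2/\pi$. This is the sharpened form of Bernstein's inequality for Legendre polynomials; see [10]. Theorem 4.5 may thus be read as an extension of that inequality to POD errors.

The exact values of the suprema in (ii) and (iii) remain open. We also do not claim that the exponent $3$ in Theorem 4.8 is optimal. ◊

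### 6.2. Two parameters and semi-linear problems

**Example 6.3.** Let $\ell\geq3$ be odd, and let $\zeta_1,\dots,\zeta_{\ell-1}$ be the zeros of the polynomial $P(x)=\sin(\ell\arcsin x)/x$. For $(\mu,\nu)\in[-1,1]^2$ and $0<\delta\le\frac12$ consider, in $\mathbb R^{\ell+1}$, the system

$$u_0=1,\qquad u_i=\tfrac14(\mu-\zeta_i)u_{i-1}\quad(1\le i<\ell),\qquad u_\ell=\delta\nu\,u_{\ell-1}.$$

Its matrix is affine in $(\mu,\nu)$ and within $\frac12$ of the identity, so it is uniformly coercive.

In $L^2([-1,1]^2)$ the functions $u_0,\dots,u_{\ell-1}$ are linearly independent and orthogonal to $u_\ell$. For small $\delta$, the POD space of rank $\ell$ is therefore spanned by the first $\ell$ coordinate vectors. The projection error is $|u_\ell|$, a multiple of $|\nu P(\mu)|$.

We have $|P(0)|=\ell$ and $|P(x)|\le\min\{\ell,1/|x|\}$, so $\int_{-1}^1P^2\,dx\le4\ell$. The squared error at the interior point $(0,\frac12)$ is thus at least $\frac{3\ell}{32}\Lambda_\ell$. Hence Theorem 5.1(i) has no rank-independent analogue for two parameters. ◊

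**Example 6.4.** Let $V=H=\mathbb R^2$ with the Euclidean norm, $\mathcal I=[0,1]$ and $f=(1,0)$. Add to the left-hand side of (3) the nonlinearity

$$F(u)=(u_1,\ u_2-\delta\phi(u_1)),$$

where $\phi$ is smooth and $\delta\|\phi'\|_\infty\le1$. Then $F$ is monotone with Lipschitz constant at most $2$, so the problem belongs to the class of [7, Section 5].

The solution is $u_1=(2+\mu)^{-1}$, $u_2=\delta u_1\phi(u_1)$. Hence $u_2$ can be a small multiple of any smooth function on $\mathcal I$. Choose it orthogonal to $u_1$ and with a narrow peak at $\mu=\frac12$. For small $\delta$, the space $V^1$ is the first coordinate axis and $\Lambda_1=\int_{\mathcal I}u_2^2\,d\mu$. The squared error at $\frac12$ is at least $u_2(\frac12)^2$, and its ratio to $\Lambda_1$ can be arbitrarily large. Thus Theorem 4.5 does not extend to that class. ◊
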